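# Automatic AMlet Can Cycle Forever: Robust Noise Estimation within Wavelet Backfitting

Claude

*Autonomous unpublished manuscript*

The AMlet estimator of Sardy and Tseng fits an additive model by backfitting with wavelet soft thresholding. Its automatic version re-estimates the noise level at every iteration by the median absolute deviation (MAD) of the wavelet coefficients, and its convergence was left open. We show that it need not converge, even with independent uniform covariates and Gaussian noise. We construct bounded step functions, depending on the sample size, for which, with probability tending to one, the algorithm recovers a component at every odd sweep and erases it at every even sweep. The algorithm may start from zero or from a linear pilot fit, and may use a sufficiently small Tikhonov parameter. The same happens for every scale estimate that is robust in a quantile sense defined below.

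We also prove a positive result under the same design and noise. For fixed piecewise Lipschitz components, the MAD algorithm without Tikhonov term, started from the pilot fit, converges geometrically with probability tending to one.

Key Words: Additive models; Backfitting; Median absolute deviation; Nonconvergence; Random permutation; Universal smoothing parameter; Wavelet.

## 1 Introduction

Consider the additive regression model

$$Y_n=\sum_{q=1}^Q f_q(X_{nq})+e_n,\qquad n=1,\dots,N. \tag{1}$$

Throughout, $Q\ge2$ is fixed, $N$ is a power of two, the $X_{nq}$ are independent and uniform on $[0,1]$, and the errors are independent $\mathrm N(0,\sigma^2)$ variables, independent of the covariates.

Sardy and Tseng (2004) estimate the components by applying the Waveshrink smoother of Donoho and Johnstone (1994) to each partial residual in turn. For fixed thresholds this is block coordinate relaxation (BCR) on a convex problem (Tseng, 2001), and their Theorem 1 shows that a Tikhonov-regularized version converges to the minimum norm solution. The universal threshold $\sigma\sqrt{2\log N}$ involves the unknown $\sigma$, however. They therefore re-estimate $\sigma$ at each iteration from the wavelet coefficients of the partial residual. In their Section 5 they report that this seems harmless in practice, and note that a convergence guarantee is missing.

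Earlier work on updating a scale inside such an iteration falls into two groups:

- The scale can be the root mean square of the residuals. The problem is then jointly convex in the coefficients and the scale (Sun and Zhang, 2012), but the scale estimate is not robust. Sardy and Ma (2022) take this route for wavelet additive models. They warn that the update in AMlet destroys convexity and may slow or prevent convergence.

- The scale can be robust. The MAD is used in this way in morphological component analysis (Bobin et al., 2007), and the numerical difficulties of estimating scale in robust regression are discussed by Shanno and Rocke (1986). The closest analysis we know is that of Feng and Selesnick (2025), for iterative soft thresholding with a MAD threshold. They prove local linear convergence near stable fixed points and leave global convergence open.

None of this tells us whether AMlet can fail on typical data from a correctly specified model. In this paper we show that it can. In our example the failure has probability tending to one, the oscillation is as large as the signal, and replacing the MAD by another quantile-type scale does not help. The components in the example depend on $N$. We complement it with a convergence theorem for fixed piecewise Lipschitz components and a linear starting value.

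Section 2 recalls the algorithm, Section 3 presents the example, and Section 4 states the convergence theorem. Section 5 discusses what remains open. The proofs are in the Appendices.

## 2 Review of AMlet

We identify a function with its vector of values at the $N$ observations. We write $\|u\|_N=\|u\|_2/\sqrt N$ and $\kappa=\sqrt{2\log N}$, and $[x]$ denotes the least power of two not smaller than $x$. "With high probability" means with probability tending to one as $N\to\infty$.

The wavelets of *direction* $q$ form an orthonormal basis of $\mathbb R^N$, laid along the ranks of the $q$th covariate. There are $p_0$ approximation wavelets, with $p_0$ fixed, and their span contains the constant vector $\mathbf 1$. For each $m=2,4,\dots,N/p_0$ there are $N/m$ fine scale wavelets of *width* $m$. Let $\Pi_{q,m}$ be the orthogonal projection onto the span of the approximation wavelets and the wavelets of width greater than $m$.

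We assume that there is $C_0\ge1$ such that, for each $m$, the wavelets of width $m$ have the three properties below, and so does an orthonormal basis of $N/m$ scaling vectors for the range of $\Pi_{q,m}$:

- the entries are at most $C_0m^{-1/2}$ in absolute value;
- each vector vanishes outside a cyclic interval of at most $C_0m$ ranks, called its support;
- each observation lies in at most $C_0$ of these supports.

The Haar and periodized Daubechies bases are examples.

Let $\gamma_q(y)$ be the vector of fine scale coefficients of $y$ in direction $q$. The Waveshrink operator $S_{q,\lambda}$ keeps the approximation coefficients and applies $\mathrm{soft}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$ to the others. It is odd and nonexpansive in $\ell_2$. For given thresholds, AMlet solves

$$\min_{h_1,\dots,h_Q}\ \frac12\Big\|Y-\sum_qh_q\Big\|_2^2+\sum_q\lambda_q\|\gamma_q(h_q)\|_1. \tag{2}$$

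Let $T$ be a scale estimate, and let $q(t)\in\{1,\dots,Q\}$ be congruent to $t$ modulo $Q$.

**Automatic BCR algorithm.** For $t=1,2,\dots$:

1. Form the partial residual $y_t=Y-\sum_{j=1}^{Q-1}u_{t-j}$.
2. Set $\hat\sigma_t=T(\gamma_{q(t)}(y_t))$ and $\lambda_t=\kappa\hat\sigma_t$.
3. Set $u_t=\omega_tS_{q(t),\lambda_t}(y_t)$, where $\omega_t=1/(1+2\epsilon_t)$.

Here $\epsilon_t\ge0$ is the current Tikhonov parameter, and $\epsilon_t=0$ gives plain BCR. The estimate of $f_q$ after sweep $k$ is $\hat f_q^{(k)}=u_{(k-1)Q+q}$. We consider two choices of the initial values $u_t$, $2-Q\le t\le0$. The *zero start* is $u_t=0$. The *linear start* is the marginal fit

$$u_t=\Pi_{q(t),M}(Y-\bar Y\mathbf 1),\qquad M=[N^{0.66}].$$

The *MAD rule* is $T(\gamma)=\mathrm{median}_i|\gamma_i|/\zeta$, where $\zeta\approx0.6745$ is the upper quartile of the standard normal distribution.

## 3 A cycle for robust scale estimates

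### 3.1 Definition

Fix $\delta\in(0,1/4)$. For a coefficient vector $\gamma$, let $w(\gamma)$ be the least length of an interval containing at least $\delta N$ entries. Let $W(\gamma)$ be the least $x\ge0$ such that at most $\delta N$ entries exceed $x$ in absolute value. We call $T$ *$\delta$-robust* if, for all $\gamma$,

$$\delta\,w(\gamma)\le T(\gamma)\le W(\gamma)/\delta. \tag{3}$$

Thus a small fraction of the coefficients can neither collapse nor inflate the estimate.

The MAD rule is $1/5$-robust when $N\ge2p_0$. So are its variants that center at the median or use only the finest level. The interquartile range, and any fixed positive multiple of these rules, satisfy (3) for some $\delta$. Neither continuity nor monotonicity of $T$ is required.

### 3.2 The example

**Theorem 1:** Fix $Q\ge2$, $\sigma>0$, $\delta\in(0,1/4)$, $\eta\in(0,1/2)$ and a wavelet family as in Section 2. There are constants $B<\infty$ and $\epsilon_0>0$ and, for each $N$, nonrandom step functions $f_1,f_2$, bounded by $B$ and with $o(N)$ steps, such that the following holds with high probability in model (1) with $f_q=0$ for $q\ge3$.

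We have $\|f_2\|_N\ge\sigma/\eta$. For both starts, every $\delta$-robust $T$ and every sequence $\epsilon_t\in[0,\epsilon_0]$,

$$\|\hat f_2^{(k)}-f_2\|_N\le\eta\|f_2\|_N\quad\text{for all odd }k,\qquad \|\hat f_2^{(k)}\|_N\le\eta\|f_2\|_N\quad\text{for all even }k.$$

Moreover, the fitted sum $\sum_q\hat f_q^{(k)}$ changes by at least $\sigma/\eta$ in $\|\cdot\|_N$ between any two consecutive sweeps.

Proof: See Appendix B.

The last assertion shows that the failure is not a matter of concurvity, since the fitted values themselves oscillate. The sequence $\epsilon_t$ may depend on the data, so the theorem covers every rule for decreasing a Tikhonov parameter that starts below $\epsilon_0$. Also, each component has only $o(N)$ nonzero wavelet coefficients. The MAD would therefore estimate $\sigma$ consistently if the other components were known.

We draw the functions at random and fix a realization at the end. Let $G\ge2$ and then $R$ be large constants. Divide $[0,1]$ into *short cells* of length $[\kappa^{1/2}]/N$. For $q=1,2$, divide it also into *long cells* of length $\ell_q/N$, where

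$$\ell_1=[R^{-4}\kappa^2],\qquad \ell_2=[\kappa^2].$$

Let $U_q$ be constant on each long cell and $V_q$ on each short cell, with heights uniform on $[-1,1]$. Let $Z$ be constant on each short cell, equal to $G$ with probability $1/G$ and to $0$ otherwise. All heights are independent. Put

$$g_1=R^3U_1,\qquad g_2=R^2U_2,\qquad f_1=g_1Z+V_1,\qquad f_2=g_2+V_2, \tag{4}$$

and $g_q=0$ for $q\ge3$.

The function $f_2$ resembles `blocks`. The function $f_1$ is a train of narrow bumps with local mean $g_1$. The bumps are too narrow to pass the threshold, so Waveshrink can fit only their local mean. The small terms $V_q$ keep $\hat\sigma_t$ above $\sigma$.

The two components affect the scale estimate in opposite ways. Fitting $f_2$ lowers the apparent noise level in direction 1, as one expects. Fitting $f_1$ *raises* it in direction 2. When left unfitted, the bumps are a minority of outliers, which $T$ ignores. Once their local mean is subtracted, the residual is large at most observations. Table 1 shows the resulting loop.

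Table 1: The cycle, in the units of (4). Here $a=\delta^2/4$, and $c$ does not depend on $R$.

| Sweep | Direction | Scale estimate | Outcome |
|---|---|---|---|
| odd | 1 | $\ge aR^2$ | $f_1$ is erased |
| odd | 2 | $\le c$ | $f_2$ is recovered |
| even | 1 | $\le c\sqrt{\log R}$ | $g_1$ is recovered |
| even | 2 | $\ge aR^3$ | $f_2$ is erased |

The main difficulty is to show that the pattern lasts forever. Each wavelet basis is complete, so errors could accumulate as spikes that cancel between directions. With moving thresholds, descent of (2) no longer controls them. Lemma 3 excludes this simultaneously for all infinite sequences of thresholds in the relevant range.

## 4 Convergence for piecewise smooth components

Call a function *piecewise Lipschitz* if $[0,1]$ splits into finitely many intervals on each of which it is Lipschitz. The four test functions of Sardy and Tseng (2004) are of this kind.

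**Theorem 2:** In model (1), let $\sigma>0$ and the piecewise Lipschitz functions $f_1,\dots,f_Q$ be fixed. Run the automatic algorithm with wavelets as in Section 2, the MAD rule, the linear start and $\epsilon_t=0$. Let $\Delta_k$ be the largest absolute change in a wavelet coefficient of a component between sweeps $k$ and $k+1$. Then, with high probability,

$$\sup_{t\ge1}|\hat\sigma_t-\sigma|=O(N^{-0.15})\qquad\text{and}\qquad \Delta_{k+1}\le\frac{2}{\kappa}\,\Delta_k\quad\text{for all }k\ge1.$$

On this event the components converge to a solution of (2), where $\lambda_q$ is the limit of the thresholds in direction $q$.

Proof: See Appendix C.

Consistency of $\hat\sigma_t$ would not be enough for this conclusion. The median follows one or two coefficients at a time, and a coefficient affected by a jump of another component can react strongly to the threshold. The proof shows that all such coefficients stay away from the median.

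## 5 Conclusion

The convergence guarantee for AMlet does not extend to its automatic version, not even as a high probability statement that is uniform over bounded additive signals with independent covariates. The obstacle is the robustness of the scale estimate, which allows a better fit to raise the estimated noise level. For fixed piecewise Lipschitz signals and the linear start, convergence does hold, at a rate that improves with $N$.

Both results are asymptotic. The proof of Theorem 1 needs $\log N$ to be very large, and we make no claim about how often cycles occur at practical sample sizes. We have not proved Theorem 2 for the zero start, nor located the roughness at which convergence is first lost. The variant that takes the MAD of the residuals themselves, and schemes that average $\hat\sigma_t$ over past iterations, are not covered.

## A Two lemmas on permuted wavelet bases

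The rank vectors of the covariates are independent uniform permutations, and they are independent of the sorted covariate values.

**Lemma 1:** Let $x,y\in[-1,1]^N$, with the product of their numbers of nonzero entries at most $\mu N$. For a uniform permutation $\pi$, put $L=\sum_nx_ny_{\pi(n)}$. Then, for $h>0$,

$$\mathrm P(|L-\mathrm EL|\ge4h)\le2\exp\{-\tfrac h2\log(1+h/\mu)\}.$$

In particular, $|L-\mathrm EL|=O(\sqrt{\mu\log N}+\log N)$ with probability at least $1-N^{-3}$.

Proof: Write $x_n=\int_{-1}^1\mathrm{sign}(s)1\{x_n/s>1\}\,ds$, and similarly for $y$. Then $(L-\mathrm EL)/4$ is an average of signed, centered hypergeometric variables whose uncentered means are at most $\mu$.

Sampling without replacement is dominated in convex order by sampling with replacement (Hoeffding, 1963, Theorem 4). So each of these variables has moment generating function at most $\exp\{\mu(e^s-1-s)\}$ for $s\ge0$. By Jensen's inequality, so do the average and its negative. Apply Chernoff's bound and $(1+v)\log(1+v)-v\ge\frac v2\log(1+v)$. □

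For Haar wavelets, the next lemma is a weak form of the eigenvalue bound for random regular graphs (Friedman, Kahn, and Szemerédi, 1989).

**Lemma 2:** Let $d=[\kappa]$ and $\rho=d^{-1/5}$. With high probability, the operator norm of $\Pi_{q,d}\Pi_{r,d}-\mathbf 1\mathbf 1'/N$ is at most $\rho$ for all $q\ne r$.

Proof: Let $n=N/d$ and $\alpha=d^{-1/4}$. In the two bases of scaling vectors, the operator has the $n\times n$ matrix

$$\Gamma_{kl}=\langle\phi_{q,k},\phi_{r,l}\rangle-\langle\phi_{q,k},\mathbf 1\rangle\langle\phi_{r,l},\mathbf 1\rangle/N.$$

Its rows and columns have $\ell_1$ norm $O(1)$. We claim that every submatrix with side lengths $s\le t$ has sum $O(\alpha\sqrt{st})$. If $s\le\alpha^2t$, this follows from the $\ell_1$ bound.

Otherwise apply Lemma 1 to the two sums of scaling vectors, each multiplied by $\sqrt d/C_0^2$, with $\mu=C_0^2dst/n$ and $h=\alpha d\sqrt{st}$. Here $h\ge\alpha^2dt$ and $h/\mu\ge\alpha n/(C_0^2t)$. By concavity of the logarithm, the failure probability is at most

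$$2(1+n/t)^{-t\,d^{1/4}/(2C_0^2)}.$$

There are at most $(en/t)^{2t}\le(1+n/t)^{4t}$ such submatrices, and $(1+n/t)^t\ge n$. A union bound over $t$ proves the claim.

We now use Lemma 3.3 of Bilu and Linial (2006). If a symmetric matrix $A$ has zero diagonal and row $\ell_1$ norms at most $C$, and $|x'Ay|\le\beta\|x\|_2\|y\|_2$ for all disjointly supported $0$–$1$ vectors, where $\beta\le C$, then $\|A\|=O(\beta(1+\log(C/\beta)))$. Applied to $\begin{pmatrix}0&\Gamma\\\Gamma'&0\end{pmatrix}$, it gives $\|\Gamma\|=O(\alpha\log d)\le\rho$. □

## B Proof of Theorem 1

We use the random functions (4), with $a=\delta^2/4$ and $\sigma=a/2$. We take $\epsilon_0=R^{-4}/2$, so that $\omega_t\ge1-R^{-4}$. The letter $c$ denotes constants that depend only on $\delta$, $Q$ and the wavelets. Constants in $O(\cdot)$ may also depend on $G$ and $R$. Events of high probability are assumed to hold once they have been established.

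### B.1 Preliminaries

Write each height of $U_q$ and $V_q$ as $2F(\xi_i)-1$, where $F$ is the standard normal distribution function. Let $\xi$ be the standard Gaussian vector that collects these $\xi_i$ and $e/\sigma$. Let $\mathrm E_\xi$ denote expectation given the covariates and $Z$.

With high probability every long cell contains $O(\kappa^2)$ observations. Then $Y$, $f_q$ and $g_q$ are *odd* and $O(\kappa)$-Lipschitz functions of $\xi$. An $L$-Lipschitz real function of $\xi$ has variance at most $L^2$, and it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$ (Boucheron, Lugosi, and Massart, 2013, Theorems 3.20 and 5.6).

Consequently the sample means of $Y$, $e$ and the $f_q$ are $o(1)$. The linear start has $\|\cdot\|_N$ norm $o(1)$, since its expected squared $\ell_2$ norm is $O(\kappa^2N/M)$. Also $\|Y\|_N=O(1)$.

Put $D=[\kappa^2]$. With high probability, all wavelet coefficients of $e$, and all its scaling coefficients at widths $D$ and $M$, are at most $\sigma\kappa$ in absolute value. In particular, the linear start has supremum norm $O(1)$.

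Constants do not affect the thresholds, and the means obey $\bar u_t=\omega_t(\bar Y-\sum_j\bar u_{t-j})$. By induction, the current means all have the sign of $\bar Y$, and their sum lies between $0$ and $\bar Y$. They are thus $o(1)$ uniformly in $t$. We may therefore run the algorithm on $Y^\circ=Y-\bar Y\mathbf 1$, so that every iterate is orthogonal to $\mathbf 1$.

### B.2 Control of the iterates for all time

Fix a constant $b>a$, to be chosen in Section B.4. Call a sequence $(\lambda_t,\omega_t)$ *admissible* if it lies in $[a\kappa,b\kappa]\times[1-R^{-4},1]$.

**Lemma 3:** With high probability, for both starts, all admissible sequences and all $t\ge1$, the iterates defined by steps 1 and 3 satisfy

$$\|u_t-S_{q(t),\lambda_t}g_{q(t)}\|_N\le2/R.$$

Proof: Write $\Pi_q=\Pi_{q,d}$, with $d$ and $\rho$ as in Lemma 2. From the same start, define the restricted iteration

$$v_t=\omega_tS_{q,\lambda_t}\Pi_q\Big(Y^\circ-\sum_{j=1}^{Q-1}v_{t-j}\Big),\qquad q=q(t).$$

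By Lemma 2, $\|\Pi_{q(t)}v_{t-j}\|_2\le\rho\|v_{t-j}\|_2$, and the same holds for differences of two such iterations. Since $Q\rho\le1/2$ for large $N$, we get $\|v_t\|_2\le2\|Y\|_2$. For a fixed admissible sequence, $v_t$ is an odd and 2-Lipschitz function of $Y$.

We prove the bound for $v_t$ in Step 1. Steps 2–4 show that $u_t=v_t$.

*Step 1: the $\ell_2$ bound.* The coefficients of $g_q$ of width at most $d$ are $O(\sqrt d)<a\kappa$, so $S_{q,\lambda_t}\Pi_qg_q=S_{q,\lambda_t}g_q$. Hence

$$\|v_t-S_{q,\lambda_t}g_q\|_N\le R^{-1}+\|\Pi_q(Y^\circ-g_q)\|_N+2Q\rho\|Y\|_N.$$

The last term is $o(1)$. Up to a constant of size $o(1)$, the vector $Y^\circ-g_q$ is the sum of $e$, the centered $f_r$ with $r\ne q$, and $f_q-g_q$. The projection of $e$ has expected squared $\ell_2$ norm $O(N/d)$. So has that of each centered $f_r$, by permutation symmetry.

Given the covariates and the $U_q$, the values of $f_q-g_q$ on different short cells are independent, bounded and centered. A cell with $n_i$ observations contributes $O(n_i^2/d)$ to the expected squared norm of the projection. The expected total is $O(N\sqrt\kappa/d)=o(N)$. So the middle term is also $o(1)$.

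*Step 2: domination by averages.* Because $\sigma\kappa\le\lambda_t$, every wavelet $\psi$ satisfies $|\mathrm{soft}_{\lambda_t}(\langle\psi,e\rangle+x)|\le|x|$ for all $x$. We use this for the widths $d<m\le D$.

The remaining part of $S_{q,\lambda_t}\Pi_qy$ differs from $\Pi_{q,D}y$ by $\sum_{m>D}O(\kappa/\sqrt m)=O(1)$ in supremum norm. Moreover $\|\Pi_{q,D}e\|_\infty=O(1)$. It follows that, entry by entry,

$$|v_t|\le\Lambda K_{q(t)}\sum_{j=1}^{Q-1}|v_{t-j}|+O(\Lambda), \tag{5}$$

where $\Lambda=O(\log\kappa)$ and $K_q$ is defined as follows.

Cut the ranks of direction $q$ into consecutive blocks of size $m$. Let $K_{q,m}$ average over the block of an observation and the $\lceil C_0\rceil+1$ blocks on each side of it, cyclically. A constant multiple of $K_{q,m}$ dominates $\sum|\psi||\psi|'$, the sum being over the wavelets, or the scaling vectors, of width $m$. Let $K_q$ be the mean of the $K_{q,m}$ over the widths $d<m\le D$.

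The matrix $K_q$ is symmetric and doubly stochastic, and $K_q=H_qK_qH_q$, where $H_q$ is $\Pi_{q,d}$ for the Haar basis. Consider a product of 22 matrices $K_q$ in which consecutive indices differ. By Lemma 2 for the Haar basis, it is within $\rho^{21}$ of $\mathbf 1\mathbf 1'/N$ in operator norm.

The rows of all such products therefore form a family $\mathcal V$ of $O(N)$ probability vectors $\nu$, determined by the covariates, with

$$\|\nu\|_2\le\rho^{21}+N^{-1/2}\le\kappa^{-4}.$$

Iterate (5) 22 times, stopping a branch when it reaches an initial value. This gives

$$\|v_t\|_\infty\le O(\Lambda^{22})\Big(1+\sup_{s\ge1}\max_{\nu\in\mathcal V}\nu'|v_s|\Big). \tag{6}$$

*Step 3: one fixed sequence.* Let $\psi$ be an approximation wavelet, or a wavelet of width greater than $d$, in direction $q=q(t)$. Then $\langle\psi,v_{t-j}\rangle$ is an odd, $O(\rho\kappa)$-Lipschitz function of $\xi$. It has mean zero, so $\mathrm E_\xi|\langle\psi,v_{t-j}\rangle|=O(\rho\kappa)$. With $f=\sum_rf_r$, and summing over these $\psi$,

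$$|v_t(n)|\le\|S_{q,\lambda_t}\Pi_qf\|_\infty+|\bar Y|+\sum_\psi|\psi(n)|\Big(|\langle\psi,e\rangle|+\sum_j|\langle\psi,v_{t-j}\rangle|\Big).$$

The first term is $O(\Lambda)$, as in Step 2, and $\sum_\psi|\psi(n)|=O(d^{-1/2})$. Hence

$$\mathrm E_\xi|v_t(n)|=O(\Lambda+\rho\kappa/\sqrt d)=O(\kappa^{0.3}).$$

For $\nu\in\mathcal V$, the variable $\nu'|v_t|$ is $O(\kappa^{-3})$-Lipschitz in $\xi$. It exceeds its mean by more than one with probability at most $2\exp(-C^{-1}\kappa^6)$, for a constant $C$.

*Step 4: all sequences.* If two restricted iterations use the same parameters, the largest distance between their current components is at least halved by each sweep. We therefore change $v_t$ by at most one in $\ell_2$ if we make two modifications:

- if $t>C'\log N$, restart from zero $\lfloor C'\log N\rfloor$ steps before time $t$, for a suitable constant $C'$;
- round the remaining $O(\log N)$ parameters to grids of mesh $1/N$.

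Only $\exp\{O(\log^2N)\}=\exp\{O(\kappa^4)\}$ iterations arise in this way. Step 3 applies to each of them, whichever direction it begins with.

By a union bound, $\nu'|v_t|=O(\kappa^{0.3})$ simultaneously for all $\nu$, all $t$ and all admissible sequences. By (6), $\|v_t\|_\infty\le\kappa^{0.4}$.

Every coefficient of $Y^\circ-\sum_jv_{t-j}$ of width at most $d$ is now bounded by $\sigma\kappa+O(\sqrt d\,\kappa^{0.4})<a\kappa$. Thresholding removes these coefficients anyway, so $u_t=v_t$ by induction. □

### B.3 Scales and thresholds

Say that $y$ is *$A$-spread* in direction $q$ if no interval of length $\delta A/2$ contains more than $3\delta N/4$ entries of $\gamma_q(y)$. In that case

$$\|x-y\|_N\le\delta^2A/16\quad\Longrightarrow\quad T(\gamma_q(x))\ge aA. \tag{7}$$

Indeed, at most $\delta^2N/4$ coefficients of $x-y$ exceed $\delta A/8$ in absolute value. So $w(\gamma_q(x))\ge\delta A/4$, and (3) applies.

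**Lemma 4:** With high probability:

(a) For every $q$, the vector $Y-\sum_{r\ne q}S_{r,\lambda_r}g_r$ is 1-spread in direction $q$. This holds for all $\lambda_r$ on a grid of mesh $1/N$ in $[a\kappa,b\kappa]$, and also when any terms of the sum are omitted.

(b) $Y$ is $R^2$-spread in direction 1.

(c) $Y-g_1$ is $R^3$-spread in direction 2.

Proof: Let $q$ be the direction considered, and take $r\in\{1,2\}$ different from $q$. For a wavelet of width at most $\kappa$, the probability that two observations in its support share a long cell of covariate $r$ is $O(\kappa^4/N)$. So all but $o(N)$ wavelets have no such pair.

Take one of these wavelets. Condition on everything except the heights of $V_r$ in (a), of $U_2$ in (b), or of $U_1$ in (c). The coefficient is then a constant plus $A\sum_i\beta_i\upsilon_i$, where $A$ is the claimed spread, the $\upsilon_i$ are independent and uniform on $[-1,1]$, and $\sum\beta_i^2\ge1$. In (c) this uses $|Z-1|\ge1$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986), so the coefficient has density at most $1/A$.

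Let $\chi$ be a trapezoid equal to one on an interval of length $0.55\delta A$ and to zero outside the concentric interval of length $0.65\delta A$. The statistic $N^{-1}\sum_i\chi(\gamma_i)$ has $\mathrm E_\xi$-mean at most $0.65\delta+o(1)$, and it is $O(\kappa/\sqrt N)$-Lipschitz in $\xi$. It exceeds $3\delta/4$ with probability at most $2\exp(-C^{-1}N/\kappa^2)$.

All coefficients are $O(\sqrt N)$. A union bound over the translates of $\chi$ by multiples of $0.05\delta A$ in $[-N,N]$, and over the grid of thresholds, completes the proof. □

**Lemma 5:** (a) For $q=1,2$, $s\ge1$ and $\lambda\le s\kappa$,

$$\|g_q-S_{q,\lambda}g_q\|_N^2\le c\,s^2(\kappa^2/\ell_q)\log R.$$

(b) With high probability, $\|S_{1,\lambda}g_1\|_N\le c$ for all $\lambda\ge aR^2\kappa$, and $\|S_{2,\lambda}g_2\|_N\le c$ for all $\lambda\ge aR^3\kappa$.

Proof: Let $A=R^3$ for $q=1$ and $A=R^2$ for $q=2$, and write $\ell=\ell_q$.

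(a) The squared $\ell_2$ error is $\sum\min(\theta^2,\lambda^2)$, summed over the fine scale coefficients $\theta$ of $g_q$. At width $m$, at most $c\min(N/\ell,N/m)$ of them are nonzero, and each has $\theta^2\le cA^2m$.

The widths $m\le\kappa^2/A^2$ and $m\ge\ell$ give geometric sums bounded by $cNs^2\kappa^2/\ell$. There are at most $c\log R$ widths in between, and each contributes at most the same amount.

(b) The long cells with more than $2\ell$ observations contain $o(N)$ observations in all. By nonexpansiveness we may set $g_q$ to zero on them. Let $\lambda_0$ be the stated lower bound on $\lambda$. By the Cauchy–Schwarz inequality within cells, each coefficient satisfies

$$\mathrm E_\xi\theta^2\le2A^2\ell/3\le c\lambda_0^2/R^2.$$

Since $\theta$ is a weighted sum of independent symmetric uniform variables, $\mathrm E_\xi\theta^8\le105(\mathrm E_\xi\theta^2)^4$. Therefore

$$\sum\mathrm E_\xi\,\mathrm{soft}_{\lambda_0}(\theta)^2\le\lambda_0^{-6}\sum\mathrm E_\xi\theta^8\le cR^{-6}\sum\mathrm E_\xi\theta^2\le cR^{-6}A^2N\le cN.$$

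The approximation coefficients add $O(\kappa^2)$. The norm $\|S_{q,\lambda_0}g_q\|_2$ is $O(\kappa)$-Lipschitz in $\xi$, so the bound holds with high probability. Increasing $\lambda$ can only decrease this norm. □

### B.4 The cycle

We first show by induction that the thresholds chosen by the algorithm are admissible. Suppose that this is true before time $t$.

Then $\|y_t\|_N\le2Q\|Y\|_N$. Chebyshev's inequality and (3) give $\hat\sigma_t\le\delta^{-3/2}\|y_t\|_N$. This is bounded by a constant, which we take as $b$.

By Lemma 3, $y_t$ is within $2Q/R+o(1)$ of one of the vectors in Lemma 4(a), the initial values corresponding to omitted terms. For large $R$, (7) gives $\hat\sigma_t\ge a$.

Lemma 3 thus applies at all times. In particular, the estimates in directions $q\ge3$ always have norm at most $2/R$.

We need two counts. First, $f_q$ has at most $\sum_m\min(cN/\sqrt\kappa,N/m)=o(N)$ nonzero coefficients in its own direction. Second, with high probability $Z\ne0$ at no more than $2N/G$ observations. The number of nonzero entries of $\gamma_2(g_1Z)$ is then at most

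$$\sum_m\min(2C_0N/G,\,N/m)\le cN(\log G)/G.$$

Choose $G$ so that this is at most $\delta N/4$.

We also use a consequence of (3) and Chebyshev's inequality. If $\gamma_q(y)$ has at most $\delta N/2$ nonzero entries, then

$$T(\gamma_q(y+x))\le c\|x\|_N. \tag{8}$$

Let $c_1$ be one more than the constant in Lemma 5(b). Suppose that a sweep begins with $\|\hat f_2\|_N\le c_1$, as the first one does. For large $R$, Lemma 3 gives the following sequence of events.

1. In direction 1, the partial residual is within $c$ of $Y$. Lemma 4(b) and (7) give $\hat\sigma\ge aR^2$. By Lemma 5(b), $\|\hat f_1\|_N\le c_1$.

2. In direction 2, the partial residual is within $c$ of $f_2+g_1Z$. By (8), $\hat\sigma\le c$. By Lemma 5(a), $\|\hat f_2-f_2\|_N\le c\sqrt{\log R}$.

3. In direction 1 of the next sweep, the partial residual is within $c\sqrt{\log R}$ of $f_1$. By (8), $\hat\sigma\le c\sqrt{\log R}$. By Lemma 5(a), $\|\hat f_1-g_1\|_N\le cR^2\log R$.

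4. In direction 2, the partial residual is within $cR^2\log R$ of $Y-g_1$. Lemma 4(c) and (7) give $\hat\sigma\ge aR^3$. By Lemma 5(b), $\|\hat f_2\|_N\le c_1$.

This restores the initial condition, so the four steps repeat forever.

In probability, $\|f_2\|_N^2\to(R^4+1)/3$ and $\|g_1\|_N^2\to R^6/3$. The fitted sum has norm at most $cR^2$ after odd sweeps and at least $R^3/2$ after even sweeps. All assertions follow by taking $R$ large.

Finally, by Fubini's theorem, for each $N$ some realization of the heights has conditional success probability at least the unconditional one. We fix that realization. Rescaling the data gives any prescribed $\sigma$, because the class of $\delta$-robust rules is invariant under a change of units. □

## C Proof of Theorem 2

Take $\sigma=1$, and let $\tilde O$ hide powers of $\log N$. With $\epsilon_t=0$, the means of the components do not change after the first step. We therefore center $Y$, the $f_q$ and the iterates.

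In each direction, replace the approximation wavelets by $p_0-1$ orthonormal vectors spanning the part of their span orthogonal to $\mathbf 1$. These have entries $O(N^{-1/2})$, and we assign them width $N$. Condition on the sorted covariates, whose spacings are all $\tilde O(1/N)$ with high probability.

For a basis vector $\psi$ of direction $q$, put $\theta_\psi=\langle\psi,f_q\rangle$ and $z_\psi=\langle\psi,e\rangle$. We distinguish three kinds of basis vectors.

- A *wide* vector has width greater than $M$.
- A *jump* wavelet has width at most $M$, and its support wraps around or meets two Lipschitz pieces of $f_q$. There are $O(1)$ of each width. Their supports cover a set $J_q$ of $O(M)$ observations.
- The other wavelets are *small*. At width $m$ they satisfy $\theta_\psi=\tilde O(m^{3/2}/N)=\tilde O(N^{-0.01})$.

The small part of $f_q$ has supremum norm $\tilde O(M/N)$. Its jump part has supremum norm $O(1)$, because $\Pi_{q,M}$ is bounded on $\ell_\infty$.

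*Step 1: the design.* With high probability, the following hold for all $r\ne q$ and all $\psi$ of direction $q$, where $\varphi$ ranges over the basis of direction $r$:

$$\sum_{\varphi\text{ wide}}|\langle\psi,\varphi\rangle|=\tilde O(N^{-0.16}), \tag{9}$$

$$\langle\psi,f_r\rangle=\tilde O(1),\qquad\langle\psi,\text{small part of }f_r\rangle=\tilde O(N^{-0.34}), \tag{10}$$

$$|\langle\psi,x\rangle|\le4\|x\|_\infty\quad\text{for }x\text{ in the span of the jump wavelets of direction }r, \tag{11}$$

$$|\langle\psi,\varphi\rangle|\le N^{-0.49}\quad\text{if }\psi\text{ and }\varphi\text{ are both jump wavelets}. \tag{12}$$

To see this, let $m$ and $m'$ be the widths of $\psi$ and $\varphi$. Lemma 1 gives (10), and also

$$\langle\psi,\varphi\rangle=\tilde O\big(N^{-1/2}+(mm')^{-1/2}\big). \tag{13}$$

Only $O(\min(m,N/m'))$ vectors of width $m'$ meet the support of $\psi$. By (13) they contribute $\tilde O(\sqrt N/m')$, which proves (9).

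If $m\le N^{0.1}$, the support of $\psi$ contains five points of $J_r$ with probability $O((mM/N)^5)=O(N^{-1.2})$. This proves (11) for these widths. If $m>N^{0.1}$, use (13) and $|\langle x,\varphi\rangle|=O(\sqrt{m'})\|x\|_\infty$.

Finally, (12) follows from Markov's inequality, since $\mathrm E\langle\psi,\varphi\rangle^2=1/(N-1)$ and there are $O(\log^2N)$ pairs.

*Step 2: the noise.* Call $\psi$ *marked* if its support meets $J_1\cup\dots\cup J_Q$. There are $\tilde O(M)$ marked vectors. By Gaussian tail bounds, with high probability,

$$|z_\psi|\le\kappa-1/\kappa\ \text{ for all }\psi,\qquad|z_\psi|\le0.9\kappa\ \text{ for marked }\psi. \tag{14}$$

Also with high probability, the empirical distribution function of the $|z_\psi|$ in each direction is uniformly within $N^{-0.4}$ of the half-normal one.

*Step 3: an invariant set.* Call an estimate $u$ of $f_r$ *tame* if its small coefficients vanish, the wide coefficients of $u-f_r$ are at most $N^{0.005}$ in absolute value, and the jump part of $u-f_r$ has supremum norm at most $\sqrt\kappa$. The linear start is tame by (10) and (14).

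Suppose that the estimates $\hat f_r$ entering $y_t$ are tame. The coefficients of $y_t$ are $\theta_\psi+z_\psi+x_\psi$, where $x_\psi=\sum_{r\ne q}\langle\psi,f_r-\hat f_r\rangle$. By (9)–(12),

$$x_\psi=O(N^{-0.15})\ \text{ if }\psi\text{ is unmarked or a jump wavelet},\qquad x_\psi=O(\sqrt\kappa)\ \text{ always}. \tag{15}$$

For jump wavelets we used that the jump coefficients of $f_r-\hat f_r$ are $O(\sqrt{M\kappa})$.

All but $\tilde O(M)$ wavelets are unmarked and of width at most $\sqrt N$. For these, the coefficient of $y_t$ is $z_\psi+O(N^{-0.15})$. The middle order statistics of the absolute coefficients are therefore $\zeta+O(N^{-0.15})$. Hence

$$\hat\sigma_t=1+O(N^{-0.15}),\qquad\lambda_t=\kappa+O(N^{-0.14}). \tag{16}$$

By (14)–(16), $|z_\psi+x_\psi|\le\lambda_t-1/(2\kappa)$ for every $\psi$. So all small coefficients are thresholded to zero. As in Donoho (1995), each fine scale coefficient of $u_t$ lies between $0$ and $\theta_\psi$, and its error is at most $\min(|\theta_\psi|,2\lambda_t)$. The approximation coefficients have error at most $\lambda_t$.

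The jump part of the error has supremum norm $\sum_mO(\min(1,\kappa/\sqrt m))=O(\log\kappa)$. Thus $u_t$ is tame, and (15) and (16) hold for all $t$.

*Step 4: sensitive coefficients avoid the median.* Call $\psi$ *exposed* if $\sum_\varphi|\langle\psi,\varphi\rangle|>\kappa^{-2}$, the sum being over the wide and jump vectors of the other directions. By (9), (12) and (13), no wide or jump vector is exposed.

By (9), an exposed $\psi$ has an inner product of order at least $\kappa^{-4}$ with one of the $O(\kappa^2)$ jump wavelets. By Parseval's identity, there are $O(\kappa^{10})$ exposed wavelets.

For $t\ge Q$, the estimates entering $y_t$ have all been produced by thresholding. By (15) and (16), their jump coefficients are $\mathrm{soft}_\kappa(\theta_\varphi+z_\varphi)+O(N^{-0.14})$. By (14), the leading term vanishes when $\varphi$ has width less than $\kappa$. Hence $\langle\psi,y_t\rangle=\gamma_\psi^\circ+O(N^{-0.13})$, where

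$$\gamma^\circ_\psi=\theta_\psi+z_\psi+\sum_\varphi\langle\psi,\varphi\rangle\theta_\varphi-\sum_{\varphi:\ \text{width}\ge\kappa}\langle\psi,\varphi\rangle\,\mathrm{soft}_\kappa(\theta_\varphi+z_\varphi).$$

Both sums are over the jump wavelets of the other directions. The variable $\gamma^\circ_\psi$ does not depend on $t$.

Along any line $s\mapsto e+s\psi$, its slope is at least $1-\sum_{\text{width}\ge\kappa}\langle\psi,\varphi\rangle^2$. By (11) this is $1-O(1/\kappa)\ge1/2$. Given the design, $\gamma^\circ_\psi$ therefore has a bounded density. By a union bound, with high probability $\big||\gamma^\circ_\psi|-\zeta\big|>2N^{-0.1}$ for all exposed $\psi$.

Consequently, for $t\ge Q$, each exposed absolute coefficient stays on one fixed side of the interval $I=[\zeta-N^{-0.1},\zeta+N^{-0.1}]$. The middle order statistics stay inside $I$.

*Step 5: contraction.* Compare the times $t\ge Q$ and $t+Q$. Let $\Delta$ be the largest change in a coefficient of the other $Q-1$ estimates. Only their wide and jump coefficients change. So every unexposed coefficient of the partial residual changes by at most $\Delta/\kappa^2$.

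Project all absolute coefficients onto $I$. This leaves the median unchanged, and the projected exposed values are the same at both times. Order statistics are 1-Lipschitz in supremum norm, so

$$|\lambda_{t+Q}-\lambda_t|\le\Delta/(\zeta\kappa).$$

The wide and jump vectors are unexposed, and the small coefficients of the estimate remain zero. Each coefficient of $u_{t+Q}-u_t$ is therefore at most

$$\Delta/\kappa^2+\Delta/(\zeta\kappa)\le2\Delta/\kappa$$

in absolute value. This gives $\Delta_{k+1}\le(2/\kappa)\max(\Delta_k,\Delta_{k+1})$, and hence $\Delta_{k+1}\le2\Delta_k/\kappa$.

The components and the thresholds thus converge. At the limit, each component minimizes (2) given the others. The cost in (2) is a smooth convex function plus convex terms that each involve one component, so the limit is a global minimizer. □
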